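\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lcal}{\mathcal L}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Greedy Selection and Penalty Decomposition with Global Guarantees for Sparse and Volatile Mean-Reverting Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A portfolio used for statistical arbitrage should revert to its mean, fluctuate widely, and hold few assets. These requirements lead to a nonconvex quadratic program with a cardinality bound $k$. Penalty decomposition methods for this program, introduced by Mousavi and Shen, are known to have a KKT accumulation point if a feasible portfolio is supplied and Robinson's condition holds at that point. This says nothing about the objective value relative to the optimum. We give a two-stage algorithm with stronger guarantees. Its penalty decomposition stage, started at any strictly feasible portfolio, converges along the whole sequence to a KKT point that is globally optimal on its index set, with no constraint qualification. Its greedy stage computes a starting portfolio in polynomial time. If some portfolio with $s$ assets meets the variance bound with relative margin $\eps$, then $k$ of order $(rs/\gamma)\ln(2rs/(\gamma\eps))$ suffices for the limit to be feasible and at most $\eps$ worse than that portfolio. Here $r$ counts the eigenvalues of the data that lie beyond, or within $\gamma$ of, the target levels. The bound does not involve the size of the asset pool. Under the planted clique conjecture, $r$ cannot be replaced by $r^\alpha$ for any $\alpha<1/2$.
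\end{abstract}

\section{Introduction}\label{sec:intro}

A basket of assets whose value keeps returning to a fixed level can be bought below that level and sold above it. The trade pays only if the swings are large enough to cover its costs, and the costs grow with the number of assets held. Measuring mean reversion by the predictability of Box and Tiao \cite{BT}, one arrives at the problem \cite{CA,MS}
\begin{equation}\label{eq:P}
(P):\qquad \min_{x\in\R^N}\ f(x):=x^TMx\qquad\text{subject to}\qquad x^TAx\ge\phi,\quad x^Tx=1,\quad \|x\|_0\le k,
\end{equation}
with $M\succ0$, $A\succ0$, $\phi>0$ and $1\le k\le N$. We call a feasible $x$ \emph{strictly feasible} if $x^TAx>\phi$. Scaling $M$ changes neither minimizers nor KKT points, so we assume throughout that $\max_iM_{ii}=1$.

Mousavi and Shen \cite{MS} adapted the penalty decomposition (PD) method of Lu and Zhang \cite{LZ} to $(P)$. Their main result \cite[Proposition 3.1]{MS} asserts that a subsequence of the iterates has a feasible limit, and that this limit is a KKT point if it satisfies Robinson's condition. This result has three limitations. First, the feasibility assertion can fail without a safeguard (Example~\ref{ex:stall}). Mousavi and Michailidis \cite[Theorem 2.2]{MM} obtain the same conclusions, for more general objectives, with a safeguard that requires a known feasible point. Finding such a point is an instance of sparse PCA, which is NP-hard. Second, convergence is subsequential, and Robinson's condition is imposed at a point that is not known in advance. Third, the KKT conditions concern one index set and give no comparison with the others. The exchange heuristic in \cite[Section 4]{MS} ends at a portfolio that is optimal on its index set, but it comes with no such global comparison either.

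Later work on penalty methods is also about stationarity. Kanzow and Lapucci \cite{KL} show that feasible accumulation points of a general PD method are M-stationary under AM-regularity. Other recent papers treat sparse symmetric sets \cite{MKBK}, B-stationarity \cite{BM}, and whole-sequence convergence of quadratic penalty methods under Kurdyka--\L ojasiewicz assumptions \cite{XLP}. The semidefinite relaxation of Cifuentes and Li \cite{CL} certifies global optimality for sparse quadratic programs when its solution has rank one.

Global guarantees are available for two simpler problems. In sparse least squares with condition number $\kappa$, greedy selection comes within $\eps$ of the best $s$-sparse value using $O(s\kappa\ln(1/\eps))$ variables \cite{Nat,SSZ}; see \cite{DK} for a related analysis and \cite{LMW} for a conditional lower bound. In sparse PCA, the algorithm of \cite{PDK} takes time exponential in the number of eigenvectors it uses, and the polynomial-time algorithm of \cite[Theorem 2.1]{CDWZ} uses $s/\eps^3$ variables to reach an error of $3\eps\tr(A)$. We know of no guarantee of this kind for $(P)$, where two quadratic forms compete on the sphere.

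In this paper we address all three limitations with a two-stage algorithm. Our main result, Theorem~\ref{thm:main}, says the following.
\begin{itemize}
\item From any strictly feasible portfolio, and for every $k$, the whole sequence of PD iterates converges at a geometric rate. The limit is a KKT point and a global minimizer on its index set. Robinson's condition is not assumed.
\item Suppose some unit vector with at most $s$ nonzero entries has predictability at most $\theta$ and variance at least $(1+\eps)\phi$. If
\begin{equation}\label{eq:size}
\Big\lfloor \frac k2\Big\rfloor\ \ge\ \frac{2rs}{\gamma}\,\ln\frac{8k}{\eps},
\end{equation}
then no starting portfolio needs to be supplied, and the limit has predictability at most $\theta+\eps$.
\end{itemize}
Here $\gamma\in(0,1]$ is a free parameter and $r$ is defined in \eqref{eq:r}. It is at most the number of eigenvalues of $M$ below $\theta+\gamma$ plus the number of eigenvalues of $A$ above $(1-\gamma)\phi$. Condition \eqref{eq:size} involves neither $N$ nor the norms of the matrices, and the cost of the first stage does not depend on $r$. The comparison is with portfolios that are sparser than the output. Proposition~\ref{prop:hard} shows that, under the planted clique conjecture, a loss of sparsity polynomial in $r$ is unavoidable.

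Several ingredients come from earlier work. The splitting and the thresholding step are those of \cite{LZ,MS}, and Lemma~\ref{lem:rankone} is a form of the rank-one decomposition of Sturm and Zhang \cite{SZ}. Counting eigenvalues beyond a level follows the threshold rank of Arora, Barak and Steurer \cite{ABS}. Greedy selection by a ratio of Schur pivots is used for sensor placement in \cite{KSG}, and averaging over the support of a competitor is standard in the analysis of greedy regression. Bisecting on a multiplier and merging two solutions is a familiar device in approximation algorithms \cite{JV}. What we add is a determinant potential that finds sparse, almost nonpositive directions of an indefinite matrix, and a PD scheme whose moving variance threshold keeps every index set strictly feasible.

Section~\ref{sec:overview} treats the optimality condition and outlines the algorithm. Sections~\ref{sec:one} and~\ref{sec:two} analyze the two stages, and the latter ends with the main theorem. Section~\ref{sec:limits} contains two examples and the lower bound.

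\medskip
{\it Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms. A vector $x$ is $s$-sparse if its number $\|x\|_0$ of nonzero entries is at most $s$. For $S\subseteq\{1,\dots,N\}$ with complement $S^c$, the subvector and principal submatrix indexed by $S$ are $x_S$ and $B_{SS}$, and $[a;w]$ is the vector equal to $a$ on $S$ and to $w$ on $S^c$. The numbers of negative and positive eigenvalues of a symmetric $B$, with multiplicity, are $n_-(B)$ and $n_+(B)$. We work in exact arithmetic and charge $O(N^3)$ operations for a symmetric eigendecomposition.

\section{Greedy Selection with Penalty Decomposition}\label{sec:overview}

\subsection{Optimality Condition without Robinson's Condition}

For an index set $\Lcal$ with $|\Lcal|=k$, consider the restricted problem
\[
(P_\Lcal):\qquad \min_{x\in\R^N}\ x^TMx\qquad\text{subject to}\qquad x^TAx\ge\phi,\quad x^Tx=1,\quad x_{\Lcal^c}=0 .
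\]
As in \cite{MS}, $x^*$ is a \emph{KKT point} of $(P)$ with index set $\Lcal$ if there are $\lambda,\mu\in\R$ and $w\in\R^N$ with
\begin{equation}\label{eq:KKT}
\begin{gathered}
Mx^*-\lambda Ax^*+\mu x^*+w=0,\qquad 0\le\lambda\perp (x^*)^TAx^*-\phi\ge0,\\
\|x^*\|=1,\qquad w_\Lcal=0,\qquad x^*_{\Lcal^c}=0 .
\end{gathered}
\end{equation}
The two lemmas below are standard facts about hidden convexity. We include their short proofs.

\begin{lemma}\label{lem:rankone}
Let $B_0,B_1$ be symmetric, $C\succ0$, and $0\ne Y\succeq0$. Then there is $y$ in the range of $Y$ such that $y^TCy=\tr(CY)$ and $y^TB_iy\le\tr(B_iY)$ for $i=0,1$.
\end{lemma}

\begin{proof}
Subtracting a multiple of $C$ from each $B_i$, we may assume $\tr(B_iY)=0$. Write $Y=UU^T$ with $U$ of full column rank. The quadratic form of a symmetric matrix of trace zero vanishes at some unit vector. By induction on the orthogonal complement, there is an orthogonal $Q$ such that $Q^TU^TB_1UQ$ has zero diagonal. The columns $u_l$ of $UQ$ are nonzero and satisfy $u_l^TB_1u_l=0$ and $\sum_lu_l^TB_0u_l=0$. Choose one with $u_l^TB_0u_l\le0$ and rescale it.
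\end{proof}

\begin{lemma}\label{lem:KKT}
Suppose $\lambda_{\max}(A_{\Lcal\Lcal})>\phi$. Then every global minimizer $x^*$ of $(P_\Lcal)$ satisfies \eqref{eq:KKT} with multipliers for which $(M-\lambda A+\mu I)_{\Lcal\Lcal}\succeq0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the convex set of matrices $Y\succeq0$ of trace one that vanish outside $\Lcal\times\Lcal$. By Lemma~\ref{lem:rankone} with $(B_0,B_1,C)=(M,-A,I)$, the matrix $x^*(x^*)^T$ minimizes $\tr(MY)$ over $Y\in\Omega$ subject to $\tr(AY)\ge\phi$. By hypothesis this convex problem satisfies Slater's condition. Hence there is $\lambda\ge0$, complementary to the constraint, such that $x^*(x^*)^T$ minimizes $\tr((M-\lambda A)Y)$ over $\Omega$. Thus $x^*_\Lcal$ is an eigenvector of $(M-\lambda A)_{\Lcal\Lcal}$ for its smallest eigenvalue, which we call $-\mu$. Take $w=-(M-\lambda A+\mu I)x^*$.
\end{proof}

\subsection{Overview of the Two-Stage Algorithm}

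The algorithm takes a target predictability $\theta\ge0$ and parameters $\eps,\gamma\in(0,1]$. Remark~\ref{rem:grid} explains how to avoid choosing $\theta$ and $\gamma$. Put $\eta:=\eps/8$ and
\begin{equation}\label{eq:G}
G_0:=M-\theta I,\qquad G_1:=I-\frac{A}{(1+\eps)\phi},\qquad G_t:=(1-t)G_0+tG_1\quad(0\le t\le1).
\end{equation}
We say that the target is \emph{attainable with $s$ assets} if there is $z\in\R^N$ with
\begin{equation}\label{eq:z}
\|z\|=1,\qquad \|z\|_0\le s,\qquad z^TMz\le\theta,\qquad z^TAz\ge(1+\eps)\phi .
\end{equation}
Such a $z$ satisfies $z^TG_tz\le0$ for all $t\in[0,1]$. The algorithm is given neither $z$ nor $s$. Define the \emph{threshold rank}
\begin{equation}\label{eq:r}
r:=\max\Big\{1,\ \max_{0\le t\le1}\ \min\big\{n_-(G_t-\gamma I),\ n_+(G_t-\eta I)\big\}\Big\}.
\end{equation}
The next lemma gives two situations in which $r$ is small. In the first, few directions come close to either target level. The second is an approximate factor model, with arbitrary target levels.

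\begin{lemma}\label{lem:r}
Let $d\ge1$. Then $r\le d$ in each of the following cases.
\begin{itemize}
\item[(i)] $n_-\big(M-(\theta+\gamma)I\big)+n_+\big(A-(1-\gamma)(1+\eps)\phi I\big)\le d$.
\item[(ii)] $\gamma=\eps/16$, $M=aI+L_0+E_0$ and $A=bI+L_1+E_1$, where $a,b\in\R$ and the symmetric matrices $L_i,E_i$ satisfy $\rank L_0+\rank L_1\le d$, $\|E_0\|\le\eps/32$ and $\|E_1\|\le\eps\phi/32$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If a unit vector $x$ is orthogonal to all the eigenvectors counted, then $x^TG_0x\ge\gamma$ and $x^TG_1x\ge\gamma$. By the Courant--Fischer theorem, $n_-(G_t-\gamma I)\le d$ for all $t$.

(ii) Fix $t$. On the unit sphere of $\ker L_0\cap\ker L_1$, the form $x^TG_tx$ is within $\eps/32$ of a constant $c_t$. If $c_t\ge3\eps/32$, the form is at least $\gamma$ there, so $n_-(G_t-\gamma I)\le d$. Otherwise it is at most $\eta$ there, so $n_+(G_t-\eta I)\le d$.
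\end{proof}

Stage one looks for a sparse vector on which $G_0$ and $G_1$ are both almost nonpositive. It treats one matrix $G_t$ at a time and merges the answers for two nearby values of $t$. Stage two leads the resulting portfolio to a KKT point while preserving feasibility and, up to $2\eps/3$, the bound on the objective.

\begin{algorithm}[H]
\caption{Greedy Selection with Penalty Decomposition for $(P)$}\label{alg:all}
\begin{algorithmic}[1]
\STATE Inputs: $M,A,\phi,k$, and $\theta\ge0$, $\eps,\gamma\in(0,1]$.
\STATE \fbox{Stage 1:} compute $y^0$ by Algorithm~\ref{alg:bisect}. If it is not strictly feasible, replace it by any known strictly feasible point, or stop if none is known.
\STATE \fbox{Stage 2:} run Algorithm~\ref{alg:PD} from $y^0$.
\end{algorithmic}
\end{algorithm}

\section{Stage One: Greedy Scheme}\label{sec:one}

Let $k\ge2$ and $h:=\lfloor k/2\rfloor$. We first study a single symmetric matrix $G$, given together with a matrix $D$ such that
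\begin{equation}\label{eq:GD}
D\succ0,\qquad G\preceq D,\qquad D_{ii}\le1\quad\text{for all }i .
\end{equation}
For $G=G_t$, these conditions hold with $D_t:=(1-t)M+tI$. We compare $G$ with a positive definite matrix that differs from it by a term of small rank. For a symmetric $B$, let $B_+$ be obtained by replacing its negative eigenvalues by zero. Define
\begin{equation}\label{eq:H}
B:=D^{-1/2}(G-\gamma I)D^{-1/2},\qquad H:=\gamma I+D^{1/2}B_+D^{1/2}.
\end{equation}

\begin{lemma}\label{lem:H}
We have $\gamma I\preceq H\preceq D+\gamma I$, $G\preceq H$, and $\rank(H-G)=n_-(G-\gamma I)$.
\end{lemma}

\begin{proof}
Since $G\preceq D$, we have $B\preceq I$ and so $0\preceq B_+\preceq I$. This gives the first claim. The matrix $H-G=D^{1/2}(B_+-B)D^{1/2}$ is positive semidefinite of rank $n_-(B)$, which equals $n_-(G-\gamma I)$ by Sylvester's law of inertia.
\end{proof}

The greedy scheme decreases the potential
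\[
\Phi(S):=\frac{\det G_{SS}}{\det H_{SS}},\qquad \Phi(\emptyset):=1 .
\]
The empty matrix is regarded as positive definite.

\begin{algorithm}[H]
\caption{Greedy Scheme for a Pair $(G,D)$}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE Compute $H$ from \eqref{eq:H} and set $S=\emptyset$.
\WHILE{$|S|<h$ and $G_{SS}\succ0$}
\STATE Add to $S$ an index $i\notin S$ that minimizes $\Phi(S\cup\{i\})$.
\ENDWHILE
\STATE Output: $u=[a;0]$, where $a$ is a unit eigenvector for the smallest eigenvalue of $G_{SS}$.
\end{algorithmic}
\end{algorithm}

The following lemma is the key estimate. A sparse nonpositive direction forces the potential to decay geometrically, and only a few eigenvalues are available to absorb the decay.

\begin{lemma}\label{lem:greedy}
Assume \eqref{eq:GD}, and let $u$ be the output of Algorithm~\ref{alg:greedy}.
\begin{itemize}
\item[(i)] If $z^TGz\le0$ for some $s$-sparse $z\ne0$, then $\nu:=n_-(G-\gamma I)\ge1$ and
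\[
u^TGu\ \le\ \big(1+\min\{h,\|D\|\}\big)\exp\Big(-\frac{\gamma h}{2s\nu}\Big).
\]
\item[(ii)] If $n_+(G-\eta I)<h$, then $u^TGu\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), $\nu\ge1$ because $z^T(G-\gamma I)z<0$. If the final $G_{SS}$ is not positive definite, then $u^TGu\le0$ and both bounds hold. We may therefore assume that the loop makes $h$ steps and that $G_{SS}\succ0$ throughout, including at the end.

(i) Let $S$ be the index set at the start of a step. Let $\widehat G$ and $\widehat H$ be the Schur complements of $G_{SS}$ in $G$ and of $H_{SS}$ in $H$. They are indexed by $S^c$. Both pivot blocks are positive definite, so
\[
w^T\widehat Gw=\min_a\ [a;w]^TG[a;w],\qquad w^T\widehat Hw=\min_a\ [a;w]^TH[a;w].
\]
These formulas and Lemma~\ref{lem:H} give
\[
W:=\widehat H-\widehat G\succeq0,\qquad \widehat H\succeq\gamma I,\qquad \widehat H_{ii}\le H_{ii}\le2\quad(i\in S^c).
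\]
Take $w=z_{S^c}$ and let $T$ be its support. We have $w\ne0$, since $G_{SS}\succ0$ and $z^TGz\le0$. Moreover $w^T\widehat Gw\le z^TGz\le0$, so $w^TWw\ge\gamma\|w\|^2$. As $W\succeq0$, it follows that $\tr(W_{TT})\ge\lambda_{\max}(W_{TT})\ge\gamma$. Since $|T|\le s$, some $i\in T$ has $W_{ii}\ge\gamma/s$. For this index, Schur's determinant formula yields
\[
\frac{\Phi(S\cup\{i\})}{\Phi(S)}=\frac{\widehat G_{ii}}{\widehat H_{ii}}=1-\frac{W_{ii}}{\widehat H_{ii}}\le1-\frac{\gamma}{2s}.
\]
The greedy index does at least as well. Hence the final set $S$ satisfies $0<\Phi(S)\le e^{-\gamma h/(2s)}$.

For this final set, the matrix
\[
H_{SS}^{-1/2}G_{SS}H_{SS}^{-1/2}=I-H_{SS}^{-1/2}(H-G)_{SS}H_{SS}^{-1/2}
\]
has determinant $\Phi(S)$. Its eigenvalues lie in $(0,1]$, and by Lemma~\ref{lem:H} at most $\nu$ of them differ from $1$. The smallest is therefore at most $\Phi(S)^{1/\nu}$. Thus some unit vector $a$ satisfies
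\[
a^TG_{SS}a\le\Phi(S)^{1/\nu}\,a^TH_{SS}a\le\Phi(S)^{1/\nu}\,\big(\gamma+\|D_{SS}\|\big).
\]
The claim follows from $\|D_{SS}\|\le\min\{\tr(D_{SS}),\|D\|\}\le\min\{h,\|D\|\}$.

(ii) If $u^TGu>\eta$, then $G-\eta I$ is positive definite on a coordinate subspace of dimension $h$, so $n_+(G-\eta I)\ge h$.
\end{proof}

We now return to the two forms in \eqref{eq:G}. Let $u_t$ be the output of Algorithm~\ref{alg:greedy} for $(G_t,D_t)$, and put $b_t:=u_t^T(G_1-G_0)u_t$. The search below does not need $b_t$ to be continuous or monotone in $t$.

\begin{algorithm}[H]
\caption{Bisection Scheme for a Starting Portfolio}\label{alg:bisect}
\begin{algorithmic}[1]
\STATE If $b_0\le0$, return $y^0=u_0$. If $b_1>0$, return $y^0=u_1$. Otherwise set $t=0$ and $t'=1$.
\WHILE{$(t'-t)\|G_1-G_0\|>\eta$}
\STATE Let $m=(t+t')/2$. Set $t=m$ if $b_m>0$, and $t'=m$ otherwise.
\ENDWHILE
\STATE Choose $p\in[0,1]$ with $pb_t+(1-p)b_{t'}=0$, and set $Y=p\,u_tu_t^T+(1-p)\,u_{t'}u_{t'}^T$.
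\STATE Return the vector $y^0$ given by Lemma~\ref{lem:rankone} for $Y$ and $(B_0,B_1,C)=(G_0,G_1,I)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:one}
Algorithm~\ref{alg:bisect} returns a $k$-sparse unit vector $y^0$ after $O\big(N^3\ln(2+\|G_1-G_0\|/\eps)\big)$ operations. If the target is attainable with $s$ assets and \eqref{eq:size} holds, then
\[
f(y^0)\le\theta+\eps/4\qquad\text{and}\qquad (y^0)^TAy^0\ge(1+\eps/2)\phi .
\]
\end{proposition}

\begin{proof}
The loop maintains $b_t>0\ge b_{t'}$, so $p$ exists. The output is a unit vector in the span of at most two $h$-sparse vectors, and hence is $k$-sparse. Each greedy step updates the two Schur complements in $O(N^2)$ operations, so a call of Algorithm~\ref{alg:greedy} costs $O(N^3)$. Counting the bisection steps gives the stated cost.

Under the additional hypotheses, we claim that
\begin{equation}\label{eq:ut}
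u_t^TG_tu_t\le\eta\qquad\text{for every }t\in[0,1].
\end{equation}
If $n_-(G_t-\gamma I)\le r$, then Lemma~\ref{lem:greedy}(i), the inequality $1+h\le k$ and \eqref{eq:size} give $u_t^TG_tu_t\le ke^{-\gamma h/(2sr)}\le\eta$. Otherwise $n_+(G_t-\eta I)\le r$ by \eqref{eq:r}. Since \eqref{eq:size} implies $r<h$, Lemma~\ref{lem:greedy}(ii) applies. This proves \eqref{eq:ut}.

Next we show that $(y^0)^TG_iy^0\le2\eta$ for $i=0,1$. If $b_0\le0$, then $u_0^TG_1u_0\le u_0^TG_0u_0\le\eta$. If $b_1>0$, then $u_1^TG_0u_1<u_1^TG_1u_1\le\eta$. In the remaining case, the final $t$ and $t'$ satisfy
\[
u_{t'}^TG_tu_{t'}=u_{t'}^TG_{t'}u_{t'}-(t'-t)b_{t'}\le2\eta ,
\]
so $\tr(G_tY)\le2\eta$. By the choice of $p$ we have $\tr(G_0Y)=\tr(G_1Y)=\tr(G_tY)$, and Lemma~\ref{lem:rankone} passes the bound to $y^0$.

Since $2\eta=\eps/4$, the two inequalities read $f(y^0)\le\theta+\eps/4$ and $(y^0)^TAy^0\ge(1-\eps/4)(1+\eps)\phi$. The last quantity is at least $(1+\eps/2)\phi$ because $\eps\le1$.
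\end{proof}

\begin{remark}
Lemma~\ref{lem:greedy} also applies to sparse PCA. Suppose some $s$-sparse unit vector has $z^TAz\ge v>0$, and take $G=I-A/v$, $D=I$ and $\gamma=1/2$. Then $\lceil4\nu s\ln(2/\eps)\rceil$ nonzero entries suffice to reach the value $(1-\eps)v$, where $\nu\le2\tr(A)/v$ is the number of eigenvalues of $A$ above $v/2$. Letting $v$ range over the positive multiples of $\eps\tr(A)$ up to $\tr(A)$ gives additive error $2\eps\tr(A)$ with $O(s\eps^{-1}\ln(2/\eps))$ nonzero entries. The corresponding bound in \cite[Theorem 2.1]{CDWZ} is $s\eps^{-3}$.
\end{remark}

\section{Stage Two: Penalty Decomposition Scheme}\label{sec:two}

As in \cite{MS}, we place the variance constraint on $x$, place the norm and cardinality constraints on a copy $y$, and use the penalty function $q_\rho(x,y):=f(x)+\rho\|x-y\|^2$. We make two changes. First, the variance threshold starts above $\phi$ and decreases to $\phi$ as the penalty grows. Both are controlled by one parameter $\delta>0$:
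\[
\rho(\delta):=\frac{\|M\|}{\delta^2},\qquad \psi(\delta):=\Big(\sqrt\phi+2\delta\sqrt{\|A\|}\Big)^2 .
\]
Second, the $x$-step fixes only the index set of $y$ and leaves its entries free. The minimum of $q_{\rho(\delta)}(x,y)$ over unit vectors $y$ supported in $S$ is
\[
g_{S,\delta}(x):=f(x)+\rho(\delta)\big(\|x\|^2-2\|x_S\|+1\big),
\]
and it is attained at $y=[x_S/\|x_S\|;0]$ when $x_S\ne0$. The $x$-step is therefore
\[
(P_{S,\delta}):\qquad \min_{x\in\R^N}\ g_{S,\delta}(x)\qquad\text{subject to}\qquad x^TAx\ge\psi(\delta).
\]
Its objective is coercive, so its solution set is nonempty and compact. Let $\omega_S(\delta)$ be its optimal value.

\begin{remark}
Like the $x$-step of \cite{MS}, this step amounts to one semidefinite program. Consider the convex problem
\[
\min_{X\succeq0}\ \tr\big((M+\rho I)X\big)-2\rho\sqrt{\tr(X_{SS})}+\rho\qquad\text{subject to}\qquad\tr(AX)\ge\psi(\delta),
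\]
where $\rho=\rho(\delta)$. It is a relaxation of $(P_{S,\delta})$. Apply Lemma~\ref{lem:rankone} to a solution $X$, with $C=M+\rho I$, $B_0=-A$, and $B_1$ equal to minus the coordinate projection onto $S$. This gives a feasible $x$ with no larger objective, and so a solution of $(P_{S,\delta})$.
\end{remark}

\begin{algorithm}[H]
\caption{Penalty Decomposition Scheme with a Moving Threshold}\label{alg:PD}
\begin{algorithmic}[1]
\STATE Input: a strictly feasible $y^0$ and $\eps\in(0,1]$. Choose $S_0$ of size $k$ containing the support of $y^0$, and set
\[
\delta_0=\min\bigg\{\frac{\|A^{1/2}y^0\|-\sqrt\phi}{2\sqrt{\|A\|}},\ \sqrt{\frac{\eps}{2\|M\|}}\bigg\}.
\]
\FOR{$j=0,1,2,\dots$}
\STATE Let $x^{j+1}$ be the lexicographically largest solution of $(P_{S_j,\delta_j})$.
\STATE Let $S_{j+1}$ maximize $\|x^{j+1}_S\|$ over $|S|=k$, taking $S_{j+1}=S_j$ if $S_j$ is a maximizer.
\STATE Set $y^{j+1}=\big[x^{j+1}_{S_{j+1}}/\|x^{j+1}_{S_{j+1}}\|;0\big]$ and $\delta_{j+1}=\delta_j/2$.
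\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $y^{j+1}$ is well defined because $x^{j+1}\ne0$. Some rule for selecting $x^{j+1}$ is necessary, since solutions come in pairs $\pm x$. The rule is used only to prove that the whole sequence converges, and any fixed semialgebraic rule would do.

\begin{lemma}\label{lem:feas}
For every $j\ge0$,
\[
(y^j)^TAy^j\ge\psi(\delta_j)>\phi,\qquad \|x^{j+1}-y^{j+1}\|\le\delta_j,\qquad f(y^{j+1})\le\omega_{S_j}(\delta_j)+\delta_j^2\|M\|,
\]
and $f(y^j)\le f(y^0)+2\eps/3$.
\end{lemma}

\begin{proof}
The first inequality holds for $j=0$ by the choice of $\delta_0$. Suppose it holds for $j$, and write $x=x^{j+1}$, $y=y^{j+1}$ and $\rho=\rho(\delta_j)$. Then $y^j$ is feasible for $(P_{S_j,\delta_j})$ with objective value $f(y^j)$. Hence
\begin{equation}\label{eq:chain}
q_\rho(x,y)=g_{S_{j+1},\delta_j}(x)\le g_{S_j,\delta_j}(x)=\omega_{S_j}(\delta_j)\le f(y^j)\le\|M\|.
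\end{equation}
It follows that $\|x-y\|^2\le\|M\|/\rho=\delta_j^2$. By the triangle inequality,
\[
\|A^{1/2}y\|\ge\sqrt{\psi(\delta_j)}-\delta_j\sqrt{\|A\|}=\sqrt{\psi(\delta_{j+1})},
\]
which completes the induction. The triangle and Cauchy--Schwarz inequalities also give
\[
f(y)\le\Big(\sqrt{f(x)}+\delta_j\sqrt\rho\,\|x-y\|\Big)^2\le(1+\delta_j^2)\,q_\rho(x,y).
\]
Together with \eqref{eq:chain}, this proves the third inequality and shows that $f(y^{j+1})\le f(y^j)+\delta_j^2\|M\|$. Finally, $\sum_j\delta_j^2\|M\|=\frac43\delta_0^2\|M\|\le2\eps/3$.
\end{proof}

We use two facts from real algebraic geometry \cite[Chapter 2]{BCR}. First, a function is semialgebraic if its graph is defined by a first-order formula in polynomial inequalities. This applies to $\omega_S(\delta)$ and to the lexicographically largest solution of $(P_{S,\delta})$, as functions of $\delta$. Second, a semialgebraic function $\chi:(0,a]\to\R$ has constant sign (positive, negative or zero) near $0$. If it is bounded, it has a limit $\chi(0^+)$, and $|\chi(\delta)-\chi(0^+)|=O(\delta^\beta)$ for some $\beta>0$.

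\begin{lemma}\label{lem:support}
There are an integer $J$ and an index set $\Lcal$ such that $S_j=\Lcal$ for all $j\ge J$.
\end{lemma}

\begin{proof}
There are finitely many index sets. Hence there is $\bar\delta>0$ such that each difference $\omega_S-\omega_{S'}$ has constant sign on $(0,\bar\delta]$. If $S_{j+1}\ne S_j$, then $\|x^{j+1}_{S_{j+1}}\|>\|x^{j+1}_{S_j}\|$, so
\[
\omega_{S_{j+1}}(\delta_j)\le g_{S_{j+1},\delta_j}(x^{j+1})<g_{S_j,\delta_j}(x^{j+1})=\omega_{S_j}(\delta_j).
\]
Once $\delta_j\le\bar\delta$, each change of index set therefore strictly decreases $\omega_{S_j}(\bar\delta)$. This can happen only finitely often.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\big((x^j,y^j,S_j)\big)$ be generated by Algorithm~\ref{alg:PD} from any strictly feasible point $y^0$ of $(P)$.
\begin{itemize}
\item[(i)] Every $y^j$ is strictly feasible, and $S_j$ equals a fixed set $\Lcal$ for all large $j$. The whole sequences $(x^j)$ and $(y^j)$ converge to one feasible point $x^*$, with $\|x^j-x^*\|+\|y^j-x^*\|=O(2^{-\beta j})$ for some $\beta>0$. Moreover, $|f(y^j)-f(x^*)|=O(2^{-j})$ and $f(x^*)\le f(y^0)+2\eps/3$.
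\item[(ii)] The limit $x^*$ is a global minimizer of $(P_\Lcal)$. Whether or not Robinson's condition holds, it is a KKT point satisfying \eqref{eq:KKT} and $(M-\lambda A+\mu I)_{\Lcal\Lcal}\succeq0$. If $\|x^*\|_0=k$, it is a local minimizer of $(P)$.
\item[(iii)] Suppose some $z$ satisfies \eqref{eq:z} and $\lfloor k/2\rfloor\ge(2rs/\gamma)\ln(8k/\eps)$, with $r$ as in \eqref{eq:r}. Then Algorithm~\ref{alg:bisect} produces a strictly feasible $y^0$. From this point, (i) and (ii) hold and
\[
f(y^j)\le\theta+\eps\quad\text{for all }j,\qquad f(x^*)\le\theta+\eps .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first sentence follows from Lemmas~\ref{lem:feas} and~\ref{lem:support}. Take $J$ and $\Lcal$ from the latter. For $0<\delta\le\delta_J$, let $\xi(\delta)$ be the lexicographically largest solution of $(P_{\Lcal,\delta})$. The vector $y^J$ is feasible for this problem, so
\[
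\rho(\delta)\big(\|\xi(\delta)\|-1\big)^2\le g_{\Lcal,\delta}(\xi(\delta))\le f(y^J)\le\|M\|.
\]
Thus $\|\xi(\delta)\|\le1+\delta$. Being bounded and semialgebraic, $\xi$ has a limit $x^*$ at $0$, and $\|\xi(\delta)-x^*\|=O(\delta^\beta)$ for some $\beta\in(0,1]$. For $j\ge J$ we have $x^{j+1}=\xi(\delta_j)$ and $\|x^{j+1}-y^{j+1}\|\le\delta_j$. Hence both sequences converge to $x^*$ at the stated rate. As the limit of $(y^j)$, the point $x^*$ is feasible for $(P_\Lcal)$ and satisfies $f(x^*)\le f(y^0)+2\eps/3$.

Let $\bar x$ be a global minimizer of $(P_\Lcal)$ and let $v=f(\bar x)$. Fix $j\ge J$ and put
\[
\tau:=\frac{\psi(\delta_j)-\phi}{\psi(\delta_J)-\phi},\qquad Y:=(1-\tau)\,\bar x\bar x^T+\tau\,y^J(y^J)^T .
\]
Since $(\psi(\delta)-\phi)/\delta$ increases with $\delta$, we have $0<\tau\le2^{J-j}$. Further, $\tr(AY)\ge\psi(\delta_j)$ and $\tr(MY)\le v+\tau\|M\|$. Lemma~\ref{lem:rankone} gives a unit vector $u$ supported in $\Lcal$ with $u^TAu\ge\psi(\delta_j)$ and $f(u)\le v+\tau\|M\|$. Therefore $\omega_\Lcal(\delta_j)\le g_{\Lcal,\delta_j}(u)=f(u)\le v+\tau\|M\|$. Since $y^{j+1}$ is feasible for $(P_\Lcal)$, Lemma~\ref{lem:feas} yields
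\[
v\le f(y^{j+1})\le v+\big(2^{J-j}+\delta_j^2\big)\|M\| .
\]
This shows that $f(x^*)=v$ and gives the rate for the objective values.

(ii) We have just seen that $x^*$ solves $(P_\Lcal)$. Since $\lambda_{\max}(A_{\Lcal\Lcal})\ge(y^J)^TAy^J>\phi$, Lemma~\ref{lem:KKT} provides the multipliers. If $\|x^*\|_0=k$, every $k$-sparse vector close enough to $x^*$ has support $\Lcal$, so $x^*$ is a local minimizer of $(P)$.

(iii) By Proposition~\ref{prop:one}, $y^0$ is strictly feasible and $f(y^0)\le\theta+\eps/4$. Lemma~\ref{lem:feas} gives $f(y^j)\le\theta+\eps/4+2\eps/3<\theta+\eps$ for all $j$. The bound on $f(x^*)$ follows in the limit.
\end{proof}

\begin{remark}
The integer $J$, the exponent $\beta$ and the constants in (i) depend on the instance and on $y^0$. One need not wait for the limit, however. For every $j$, a solution of $(P_{S_j})$ is a KKT point by Lemma~\ref{lem:KKT}, and its objective is at most $f(y^j)$. Taking $j=0$, stage one followed by one semidefinite program of order $k$ already gives a KKT point with the bound in (iii).
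\end{remark}

\begin{remark}\label{rem:grid}
Let $v_s$ be the optimal value of $(P)$ with $(k,\phi)$ replaced by $(s,(1+\eps)\phi)$, where $s\le k$. If this problem is feasible, then $v_s\le s$ by the normalization of $M$. Run stage one for all $\theta\in\{0,\eps,\dots,\lceil k/\eps\rceil\eps\}$ and $\gamma\in\{1,\frac12,\dots,\frac1k\}$, and keep the strictly feasible output with the least objective. Then $f(x^*)\le v_s+2\eps$, provided \eqref{eq:size} holds for one of these $\gamma$ at the first grid point $\theta\ge v_s$.
\end{remark}

\section{Examples and a Lower Bound}\label{sec:limits}

We first show that the scheme of \cite{MS} can fail on an instance covered by Theorem~\ref{thm:main}(iii).

\begin{example}\label{ex:stall}
Let $M=\diag(1,\dots,1,\frac12)$, $A=\diag(0.81,\dots,0.81,1.25)$ and $\phi=1$. Start \cite[Algorithm 3]{MS} at the first coordinate vector $e_1$ with initial penalty at least $2$. Its $x$-step minimizes $q_\rho(x,e_1)$ subject to $x^TAx\ge1$. With $\lambda=(1+0.1\rho)/0.81$ and $\rho\ge2$,
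\[
M+\rho I-\lambda A=\diag\Big(0.9\rho,\dots,0.9\rho,\ \frac{0.685\rho-0.845}{0.81}\Big)\succ0 .
\]
The point $x=\frac{10}9e_1$ satisfies $(M+\rho I-\lambda A)x=\rho e_1$ and $x^TAx=1$. It minimizes a strictly convex Lagrangian, so it is the unique solution of the $x$-step. The $y$-step then returns $e_1$. The iterates remain at $(\frac{10}9e_1,e_1)$ for all penalty values, and neither vector is feasible for $(P)$.

On the other hand, $z=e_N$ satisfies \eqref{eq:z} with $s=1$, $\theta=\frac12$ and $\eps=\frac14$. Here $G_0=\diag(0.5,\dots,0.5,0)$ and $G_1=\diag(0.352,\dots,0.352,0)$, so $r=1$ for $\gamma=\frac13$. Condition \eqref{eq:size} holds with $k=100$, however large $N$ is.
\end{example}

Next we consider strict feasibility. If Robinson's condition holds at any feasible point with index set $\Lcal$, then $\lambda_{\max}(A_{\Lcal\Lcal})>\phi$ by \cite[Lemma 2.1]{MS}, and a leading eigenvector of $A_{\Lcal\Lcal}$ gives a strictly feasible point. So such points exist whenever the KKT conclusions of \cite{MS,MM} apply. Without them there may be nothing to converge to.

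\begin{example}
Let $N=3$, $k=2$, $\phi=1$ and $A=\diag(1,\frac12,\frac12)$. Let $M$ have diagonal entries $1$ and off-diagonal entries $\frac12$. The only feasible points are $\pm e_1$. For $\Lcal=\{1,i\}$, row $i$ of \eqref{eq:KKT} requires $M_{i1}=0$. Hence $(P)$ has no KKT point.
\end{example}

Finally we turn to the factor $r$ in \eqref{eq:size}. The \emph{planted clique conjecture} states that, for each fixed $c\in(0,\frac12)$, no randomized polynomial-time test distinguishes the random graph $\mathcal G(N,\frac12)$ from the same graph with a planted clique of size $\lceil N^{1/2-c}\rceil$, with both error probabilities at most $\frac13$ for all large $N$. The reduction below adapts the known link between cliques and sparse eigenvalues \cite{BR,KZ}. It applies even if we ask only for a feasible index set and allow arbitrary powers of $1/\gamma$ and $1/\eps$.

\begin{proposition}\label{prop:hard}
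Fix $0\le\alpha<\frac12$ and $C\ge1$, and assume the planted clique conjecture. Then no randomized polynomial-time algorithm finds, with probability at least $\frac34$, a set $S$ with $|S|=k$ and $\lambda_{\max}(A_{SS})\ge\phi$ on every rational instance for which the target is attainable with $s$ assets and
\begin{equation}\label{eq:toogood}
k\ge C\,s\,r^\alpha\Big(\frac{\ln N}{\gamma\eps}\Big)^C .
\end{equation}
\end{proposition}

\begin{proof}
Choose a rational $c>0$ with $c(C+2)<\frac12-\alpha$. Put $s=\lceil N^{1/2-c}\rceil$, $k=\lfloor N^{1-3c}\rfloor$ and $n=\lceil\sqrt N\rceil$. Given a graph, let $W$ have zero diagonal, entries $1$ on edges, and entries $-1$ elsewhere. Set
\[
M=I,\qquad A=I+\frac W{5n},\qquad \eps=\frac{s-1}{20n},\qquad \phi=1+2\eps,\qquad \theta=\gamma=1 .
\]
For $\mathcal G(N,\frac12)$ we have $\|W\|\le3\sqrt N$ with probability $1-o(1)$ \cite{FK}, and planting the clique changes $\|W\|$ by at most $2s$. So $A\succ0$ with probability $1-o(1)$ in both cases.

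Suppose the clique is present, and let $z$ be its normalized indicator vector. Then $z^TAz=1+4\eps\ge(1+\eps)\phi$, so \eqref{eq:z} holds. Since $r\le N$, the right side of \eqref{eq:toogood} is $O(N^{1/2-c+\alpha+cC}\ln^CN)=o(k)$. An algorithm as in the statement thus returns, with probability at least $\frac34-o(1)$, a set $S$ of size $k$ with $\lambda_{\max}(W_{SS})\ge(s-1)/2$.

Suppose no clique is planted. For a fixed unit vector $x$, Hoeffding's inequality gives $\Pr(|x^TWx|\ge a)\le2e^{-a^2/4}$. The unit sphere of $\R^k$ has a $\frac14$-net of at most $9^k$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net \cite[Lemmas 5.2 and 5.4]{Ver}. By a union bound,
\[
\Pr\Big(\max_{|S|=k}\|W_{SS}\|\ge\frac{s-1}2\Big)\le2(9N)^ke^{-(s-1)^2/64}=o(1),
\]
because $k\ln N=o(s^2)$. Running the algorithm for its polynomial time bound and checking the returned set therefore distinguishes the two cases, contrary to the conjecture.
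\end{proof}

\section{Conclusion}

We have given a penalty decomposition scheme for $(P)$ whose whole sequence converges to a KKT point without Robinson's condition, and a polynomial-time greedy stage that supplies feasibility and a global bound on the objective. The global bound is informative when the threshold rank is small, and it requires $k$ to exceed the sparsity of the benchmark by a factor of order $(r/\gamma)\ln(8k/\eps)$. Under the planted clique conjecture, the best exponent of $r$ achievable in polynomial time lies between $\frac12$ and $1$. We leave its exact value open, as well as the numerical performance of the method on market data.

{\small
\begin{thebibliography}{99}

\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. {\em J. ACM}, 62(5), 2015.

\bibitem{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In {\em Proc. COLT}, 2013.

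\bibitem{BM} E.~G. Birgin and J.~M. Mart\'{\i}nez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{BT} G.~E.~P. Box and G.~C. Tiao. A canonical analysis of multiple time series. {\em Biometrika}, 64(2), 1977.

\bibitem{CDWZ} A.~Chowdhury, P.~Drineas, D.~P. Woodruff, and S.~Zhou. Approximation algorithms for sparse principal component analysis. arXiv:2006.12748, 2020.

\bibitem{CL} D.~Cifuentes and Z.~Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.

\bibitem{CA} M.~Cuturi and A.~d'Aspremont. Mean-reverting portfolios: tradeoffs between sparsity and volatility. In {\em Financial Signal Processing and Machine Learning}. Wiley, 2016.

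\bibitem{DK} A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In {\em Proc. ICML}, 2011.

\bibitem{FK} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. {\em Combinatorica}, 1(3), 1981.

\bibitem{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. {\em J. ACM}, 48(2), 2001.

\bibitem{KL} C.~Kanzow and M.~Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. arXiv:2210.05379, 2022.

\bibitem{KZ} P.~Koiran and A.~Zouzias. Hidden cliques and the certification of the restricted isometry property. {\em IEEE Trans. Inform. Theory}, 60(8), 2014.

\bibitem{KSG} A.~Krause, A.~Singh, and C.~Guestrin. Near-optimal sensor placements in Gaussian processes: theory, efficient algorithms and empirical studies. {\em J. Mach. Learn. Res.}, 9, 2008.

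\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem{LZ} Z.~Lu and Y.~Zhang. Sparse approximation via penalty decomposition methods. {\em SIAM J. Optim.}, 23(4), 2013.

\bibitem{MKBK} A.~Mousavi, M.~Kimiaei, S.~Babaie-Kafaki, and V.~Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383, 2026.

\bibitem{MM} A.~Mousavi and G.~Michailidis. Statistical proxy based mean-reverting portfolios with sparsity and volatility constraints. arXiv:2305.00203, 2023.

\bibitem{MS} A.~Mousavi and J.~Shen. A penalty decomposition algorithm with greedy improvement for mean-reverting portfolios with sparsity and volatility constraints. arXiv:2104.07887, 2021.

\bibitem{Nat} B.~K. Natarajan. Sparse approximate solutions to linear systems. {\em SIAM J. Comput.}, 24(2), 1995.

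\bibitem{PDK} D.~S. Papailiopoulos, A.~G. Dimakis, and S.~Korokythakis. Sparse PCA through low-rank approximations. arXiv:1303.0551, 2013.

\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. {\em SIAM J. Optim.}, 20(6), 2010.

\bibitem{SZ} J.~F. Sturm and S.~Zhang. On cones of nonnegative quadratic functions. {\em Math. Oper. Res.}, 28(2), 2003.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In {\em Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{XLP} J.~Xu, G.~Li, and T.~K. Pong. Kurdyka--\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

\end{thebibliography}
}

\end{document}
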